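# ResidueSort: Deterministic Linear-Time Integer Sorting on a Real RAM with Word-Size Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned sorting algorithms reach linear expected time when the keys come from a well-behaved distribution. Their analyses charge unit cost for exact arithmetic on reals and for rounding a real to a bucket number. We show that, for keys that fit in a machine word, a cost model of this kind makes both the distribution and the randomness unnecessary. Our machine is the word RAM extended with exact real arithmetic and with a rounding instruction whose result must fit in one word. On this machine, ResidueSort sorts $n$ integers of $w$ bits in deterministic worst-case time $\mathcal O(n)$, for every word size $w\ge\log n$. Earlier linear bounds that hold for all word sizes use integer division or bitwise operations on numbers much longer than a word. Our bound follows from a general theorem: any fixed length-preserving logspace function can be applied to $K$ blocks of $m$ words in time $\mathcal O(Km)+(mw)^{\mathcal O(1)}$. The results rely on unit-cost arithmetic on long numbers, and are not bounds for the plain word RAM.

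## 1 INTRODUCTION

A learned sort fits a model to the keys, evaluates it, and rounds the prediction to a bucket number (Kristo et al., 2020). The theory of these algorithms has aimed at smaller running times under weaker assumptions. Sato & Matsui (2024) and Zeighami & Shahabi (2024) proved expected time $\mathcal O(n\log\log n)$ for densities bounded above and below. Index2Sort (Anonymous) turns any static index into a sorting algorithm. With the index of Croquevielle et al. (2025), it takes expected time $\mathcal O(n)$ for square-integrable densities of bounded support. Its worst-case bound in the standard setting remains $\mathcal O(n\log n)$, and its authors ask for stronger worst-case guarantees.

Keys stored in a computer are integers or floating-point numbers, so a linear bound without assumptions is an integer sorting problem. On the word RAM, the standard bounds for arbitrary word size are $\mathcal O(n\log\log n)$ deterministic time (Han, 2002) and $\mathcal O(n\sqrt{\log\log n})$ expected time (Han & Thorup, 2002). Linear time is possible when integer division and bitwise operations apply to unbounded numbers (Paul & Simon, 1980; Kirkpatrick & Reisch, 1984). However, unbounded multiplication with unbounded rounding even solves PSPACE-complete problems in polynomial time (Schönhage, 1979; Bertoni et al., 1985).

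The analyses of learned sorts suggest a machine between these two. Arithmetic is exact, but a real is rounded only when the result is small enough to serve as an address. Such rounding can be replaced by $w$ comparisons, so this machine is within a factor $\mathcal O(w)$ of the ordinary real RAM. We ask two questions about it. (1) Does linear-time sorting of word-size keys need any assumption on their distribution? (2) Does it need randomness?

We show that it needs neither. The main contributions are the following.

- **Worst-case linear sorting.** On this machine, ResidueSort sorts $n$ words in deterministic time $\mathcal O(n)$ for every $w\ge\log n$ (Theorem 3.1).
- **A general speedup.** Given polynomially many blocks, any fixed length-preserving logspace function can be applied to all of them in time proportional to reading them (Theorem 3.2).
- **Two tools.** We reduce many long numbers modulo different moduli for about the cost of reading one of them. We also transpose packed matrices in amortized constant time per word.
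- **Consequences on the same machine.** We obtain constant-time priority queues for word keys, linear-time directed shortest paths for nonnegative word weights, and linear-time sorting of reals with spread $2^{\mathcal O(w)}$.

Section 2 defines the machine. Section 3 gives the algorithm, the theorems and their consequences. Sections 4 and 5 cover earlier work and limitations, and Section 6 concludes. The full proofs are in Appendix A.

## 2 PRELIMINARIES

Logarithms are binary, and $[k]=\{0,\dots,k-1\}$.

**The Machine.** A *rounding RAM* has word registers and real registers.

- A word has $w$ bits. Words support addition, subtraction, multiplication, shifts, bitwise operations, comparisons and indirect addressing.
- Real registers support exact $+,-,\times,/$ and comparisons. A word can be copied into a real register.
- If a real register holds $z$ with $0\le z<2^w$, then $\lfloor z\rfloor$ can be copied into a word. No other rounding or bit access to reals is allowed.

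Every instruction takes unit time. The input has at most $2^w$ words. Integers and addresses of $\mathcal O(w)$ bits occupy $\mathcal O(1)$ words, and we call such integers *short*. As usual for fusion trees, word constants that depend only on $w$ are available. Without the last instruction, this is the real RAM in the form of Erickson et al. (2020).

**Fact 2.1.** *Given a real $z\in[0,2^{Lw})$, the $L$ base-$2^w$ digits of $\lfloor z\rfloor$ can be written to words in time $\mathcal O(L)$.*

*Proof.* Divide $z$ by $2^{Lw}$, which takes $\mathcal O(L)$ operations to compute. Then repeat $L$ times: multiply by $2^w$, round, and subtract the result. □

Conversely, Horner's rule loads an $L$-word integer into a real register in time $\mathcal O(L)$. Hence quotients and remainders of short integers take constant time. Also, for constant $c$, a rounding RAM with word size $cw$ can be simulated with constant overhead.

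**Block Maps.** A *block* is an array of $m$ words. A *logspace block map* is a family of functions $F:\{0,1\}^{mw}\to\{0,1\}^{mw}$ such that one deterministic Turing machine computes any requested bit of $F(x)$ in space $\mathcal O(\log(mw))$. The machine is given $m$, $w$, read-only access to $x$, and possibly one more parameter of value at most $w$.

Sorting the words of a block is such a map. To find the $k$-th output word, try each input word and count the words that precede it, breaking ties by position.

## 3 METHOD: RESIDUESORT

Section 3.1 describes the algorithm, Section 3.2 states its guarantees, and Section 3.3 derives their consequences.

### 3.1 Algorithm of ResidueSort

Columnsort (Leighton, 1985) reduces sorting $n$ keys to a constant number of rounds. Each round sorts many blocks of about $n^\delta$ keys, where $\delta>0$ is as small a constant as we like. ResidueSort performs each round with the procedure below, which works for any logspace block map $F$.

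Let $\nu$ be the power of two with $mw\le\nu<2mw$, and put
$$f=\log\nu,\qquad g=\lceil w/f\rceil .$$
A word consists of $g$ digits in base $\nu$, so a block has $mg$ digits. The parameter $h=\nu^{\mathcal O(1)}$ bounds the size of an arithmetic program for $F$ and the growth of its values (Lemma A.1).

A *batch* has $h$ *groups*, each group has $h$ *rows*, and each row has $g$ blocks. The block with indices $(\gamma,t,j)\in[h]\times[h]\times[g]$ receives its own prime $p_{\gamma,t,j}>\nu$. Define
$$P_{\gamma,t}=\prod_j p_{\gamma,t,j},\qquad \Pi_\gamma=\prod_tP_{\gamma,t}.$$
Let $E_{\gamma,t}\in[\Pi_\gamma]$ be $1$ modulo $P_{\gamma,t}$ and $0$ modulo the other row products of group $\gamma$. Let $G_\gamma\in[\prod_{\gamma'}\Pi_{\gamma'}]$ be $1$ modulo $\Pi_\gamma$ and $0$ modulo the other group products. Finally, $C_\gamma$ is a program of additions and multiplications that computes the digits of $F$ modulo each prime of group $\gamma$. None of these objects depends on the input.

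**Algorithm 1** Applying $F$ to one batch. The index $i$ ranges over the $mg$ digit positions.

```
for all γ, t, i:                                            ①
    X[γ,t,i] ← the integer below P[γ,t] that is congruent to
               digit i of block (γ,t,j) modulo p[γ,t,j], for every j
for all γ, i:                                               ②
    X[γ,i] ← Σ_t E[γ,t] · X[γ,t,i]
for all γ:                                                  ③
    Y[γ,·] ← C_γ(X[γ,·]), evaluated over the integers
for all i:                                                  ④
    Z[i] ← Σ_γ G[γ] · Y[γ,i]
    for all γ, t:  Y[γ,t,i] ← Z[i] mod P[γ,t]
for all γ, t, j, i:                                         ⑤
    digit i of output block (γ,t,j) ← Y[γ,t,i] mod p[γ,t,j]
```

The pseudocode specifies the values computed. Steps ①, ④ and ⑤ compute many of these values at once.

### 3.2 Theorems on Complexity of ResidueSort

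**Sorting.** Our main result holds for every input and every word size.

**Theorem 3.1.** *For every $w\ge\log n$, a rounding RAM sorts $n$ integers of $w$ bits deterministically in worst-case time $\mathcal O(n)$, using $\mathcal O(n)$ registers. The hidden constants do not depend on $w$.*

Keys of $\mathcal O(1)$ words can be sorted within the same bound. Appending its position to each key therefore gives a stable sorting permutation.

**General Block Maps.** Theorem 3.1 follows from the next result by Columnsort. When $w\ge n^{\Omega(1)}$, fusion trees are used instead (Appendix A.4).

**Theorem 3.2.** *Let $F$ be a fixed logspace block map. A rounding RAM applies $F$ to $K$ blocks of $m$ words deterministically in time $\mathcal O(Km)+(mw)^{\mathcal O(1)}$, including all preprocessing. The hidden constants depend only on $F$.*

The proof is in Appendices A.1 to A.3. Step ③ is cheap because one multiplication acts on all blocks of a group. There are two difficulties.

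First, the machine cannot reduce intermediate values, so each $Y[\gamma,i]$ may be $h$ times longer than its useful content. Reading these numbers separately would be too slow. Because different groups use coprime moduli, step ④ can combine $h$ of them into one number $Z[i]$ without losing a residue. The useful contents add up, while the excess length is paid for only once.

Second, steps ① and ⑤ have constant time per word, although a word contains $g$ digits. Both steps reduce to fixed linear maps across words and to transposing $g\times g$ matrices of small entries. Linear maps are fast by Kronecker substitution. The usual transposition costs $\Theta(\log g)$ per word, and Appendix A.2 removes this factor. It starts from the ability to negate selected entries of a word. It then builds multiplication of the entries by a few different constants, and finally by arbitrary constants.

### 3.3 Derived Computational Guarantees

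| Algorithm | Keys | Machine | Time |
|---|---|---|---|
| Index2Sort with the index of Croquevielle et al. | i.i.d. reals, square-integrable density, bounded support | real arithmetic, rounding to a bucket | $\mathcal O(n)$ expected |
| Han (2002) | any words | word RAM | $\mathcal O(n\log\log n)$ worst case |
| Han & Thorup (2002) | any words | word RAM | $\mathcal O(n\sqrt{\log\log n})$ expected |
| Domingues (2026) | any words, $w=\Omega(\log^2n)$ | word RAM | $\mathcal O(n)$ expected |
| Kirkpatrick & Reisch (1984) | any integers | unbounded registers, unrestricted integer operations | $\mathcal O(n)$ worst case |
| **ResidueSort** | any words | rounding RAM | $\mathcal O(n)$ worst case |

Table 1: Sorting guarantees and the machines on which they hold.

**Real Keys.** The *spread* of a set of reals is its diameter divided by its smallest nonzero gap.

**Corollary 3.3.** *For every constant $c$, a rounding RAM sorts $n\le2^w$ reals of spread at most $2^{cw}$ in deterministic time $\mathcal O(n)$.*

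*Proof.* Assume that $c$ is an integer and that the keys are not all equal. The map
$$x\mapsto\Big\lfloor 2^{cw}\,\frac{x-x_{\min}}{x_{\max}-x_{\min}}\Big\rfloor$$
takes constant time by Fact 2.1 and is strictly increasing on the distinct keys. Apply Theorem 3.1 to the images. □

**Priority Queues and Shortest Paths.** Thorup (2007) gives a deterministic word RAM reduction from priority queues to sorting. Given a subroutine that sorts up to $n$ word keys in time $S(n)$ per key, it supports insertion and deletion in time $\mathcal O(S(n))$ and finding the minimum in constant time. Using Theorem 3.1 as the subroutine, and then running Dijkstra's algorithm, gives the following.

**Corollary 3.4.** *A rounding RAM supports a deterministic priority queue on word keys in constant amortized time per operation. It solves single-source shortest paths in a directed graph with nonnegative $w$-bit integer weights in deterministic time $\mathcal O(|V|+|E|)$.*

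**Packed Keys.** Short keys can be sorted in less than constant time each. The proof is in Appendix A.4.

**Corollary 3.5.** *If each of $N$ words holds $\lfloor w/b\rfloor$ keys of $b$ bits, a rounding RAM sorts all the keys, in packed form, in deterministic time $\mathcal O(N)+w^{\mathcal O(1)}$.*

## 4 RELATED WORK

### 4.1 Learned Sorting and Integer Sorting

Learned sorts grew out of learned indexes (Kraska et al., 2018). Index2Sort makes the connection a general reduction. Its worst-case bound contains the cost $R(n)$ of sorting a bucket. For word keys on a rounding RAM, Theorem 3.1 gives $R(n)=n$, and it sorts in linear time without an index. The two results differ in scope: Index2Sort also handles reals of unbounded spread, and it does not depend on long intermediate numbers.

On the word RAM, radix sort is linear for $w=\mathcal O(\log n)$. Signature sort takes linear expected time for $w\ge\log^{2+\varepsilon}n$ (Andersson et al., 1998). This threshold was lowered to $\Omega(\log^2n\log\log n)$ by Belazzougui et al. (2014) and to $\Omega(\log^2n)$ by Domingues (2026), who also lowers it slightly further given small circuits for the Walsh–Hadamard transform. We know of no earlier linear bound for all word sizes on a rounding RAM, even with randomization.

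### 4.2 Computing with Long Numbers

The algorithms of Paul & Simon (1980) and Kirkpatrick & Reisch (1984) are the closest predecessors of Theorem 3.1. They also put many keys in one long number, but they can cut out any part of that number at unit cost. Han's (2020) algorithm for sorting reals likewise uses unrestricted rounding. Lürwer-Brüggemeier & Ziegler (2008) give other speedups from unbounded integer division, and de Berg et al. (2026) discuss the use of rounding in geometric algorithms. In our machine, one instruction exposes only the leading word of a long number.

Several ingredients of our proof are known. Lemma A.2 is Kronecker substitution. Evaluating one circuit on many inputs through the Chinese remainder theorem is standard in homomorphic encryption (Smart & Vercauteren, 2014). The arithmetization of branching programs, division by a precomputed reciprocal, and transposition by three shears are classical. We take from Domingues (2026) the idea of moving entries between words by Walsh–Hadamard transforms; see Li et al. (2026) for related uses of coding in sorting. Indexing words by monomials in Lemmas A.4 and A.6 resembles the interference alignment of Cadambe & Jafar (2008).

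To our knowledge, the shared reduction in step ④, the constant-time transposition, and Theorem 3.2 are new.

## 5 LIMITATIONS AND FUTURE WORK

ResidueSort multiplies long numbers at unit cost. Their length can be limited to $\mathcal O(n^\varepsilon)$ bits for any fixed $\varepsilon>0$, but this is still far beyond one word. Linear-time sorting on the plain word RAM is not settled here. The constants are also very large. We ran no experiments and make no claim of practical speed.

We do not sort arbitrary reals in linear time, since Corollary 3.3 needs bounded spread. Whether that condition can be removed when $w=\mathcal O(\log n)$ is left open.

Finally, our rounding instruction returns $w$ bits, whereas a bucket number has only $\mathcal O(\log n)$ bits. We do not know whether the deterministic bound survives if rounding is limited to $\mathcal O(\log n)$ bits while $w$ is larger.

## 6 CONCLUSION

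Exact arithmetic and word-size rounding, added to the word RAM, suffice to sort any $n$ words in deterministic linear time. More generally, they make batched logspace computation as cheap as reading its input. For word keys in this cost model, no distributional assumption can improve the asymptotic running time. A proof that learning helps to sort such keys must therefore use a more restrictive machine, for example one that charges for precision.

## REFERENCES

A. Andersson, T. Hagerup, S. Nilsson, and R. Raman. Sorting in linear time? *Journal of Computer and System Sciences*, 1998.

Anonymous. Index2Sort: Sorting algorithm using static index data structure. Manuscript under review.

G. Baudet and D. Stevenson. Optimal sorting algorithms for parallel computers. *IEEE Transactions on Computers*, 1978.

D. Belazzougui, G. S. Brodal, and J. S. Nielsen. Expected linear time sorting for word size $\Omega(\log^2n\log\log n)$. In *SWAT*, 2014.

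S. de Berg, J. Conradi, I. van der Hoog, and E. Rotenberg. Dynamic quadtrees and the Real-RAM. arXiv:2611.41285, 2026.

A. Bertoni, G. Mauri, and N. Sabadini. Simulations among classes of random access machines and equivalence among numbers succinctly represented. *Annals of Discrete Mathematics*, 1985.

V. R. Cadambe and S. A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Transactions on Information Theory*, 2008.

L. A. Croquevielle, G. Yang, L. Liang, A. Hadian, and T. Heinis. Beyond logarithmic bounds: Querying in constant expected time with learned indexes. In *ICDT*, 2025.

G. M. Domingues. Lowering the word size for expected linear time integer sorting. arXiv:2612.47126, 2026.

J. Erickson, I. van der Hoog, and T. Miltzow. Smoothing the gap between NP and $\exists\mathbb R$. In *FOCS*, 2020.

Y. Han. Deterministic sorting in $O(n\log\log n)$ time and linear space. In *STOC*, 2002.

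Y. Han. Sorting real numbers in $O(n\sqrt{\log n})$ time and linear space. *Algorithmica*, 2020.

Y. Han and M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. In *FOCS*, 2002.

D. Kirkpatrick and S. Reisch. Upper bounds for sorting integers on random access machines. *Theoretical Computer Science*, 1984.

T. Kraska, A. Beutel, E. H. Chi, J. Dean, and N. Polyzotis. The case for learned index structures. In *SIGMOD*, 2018.

A. Kristo, K. Vaidya, U. Çetintemel, S. Misra, and T. Kraska. The case for a learned sorting algorithm. In *SIGMOD*, 2020.

T. Leighton. Tight bounds on the complexity of parallel sorting. *IEEE Transactions on Computers*, 1985.

B. Li, Z. Li, and S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079, 2026.

K. Lürwer-Brüggemeier and M. Ziegler. On faster integer calculations using non-arithmetic primitives. In *Unconventional Computation*, 2008.

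M. Pătraşcu and M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In *FOCS*, 2014.

W. Paul and J. Simon. Decision trees and random access machines. In *Symposium über Logik und Algorithmik*, 1980.

A. Sato and Y. Matsui. PCF learned sort: A learning augmented sort algorithm with $O(n\log\log n)$ expected complexity. arXiv:2405.07122, 2024.

A. Schönhage. On the power of random access machines. In *ICALP*, 1979.

N. P. Smart and F. Vercauteren. Fully homomorphic SIMD operations. *Designs, Codes and Cryptography*, 2014.

M. Thorup. Equivalence between priority queues and sorting. *Journal of the ACM*, 2007.

S. Zeighami and C. Shahabi. Theoretical analysis of learned database operations under distribution shift through distribution learnability. In *ICML*, 2024.

## A PROOFS

Appendix A.1 collects the arithmetic tools, and Appendix A.2 gives the transposition. Appendices A.3 and A.4 then prove Theorems 3.2 and 3.1.

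In A.1 to A.3 the map $F$ is fixed, and constants may depend on it. We assume that $\nu$ exceeds a suitable constant, since otherwise a block has constant size and $F$ can be evaluated directly. We have $g\le w\le\nu$. Since $m\le2^w$, we also have $f=\mathcal O(w)$ and $gf=\mathcal O(w)$.

An object is *fixed* if it does not depend on the input blocks. There are $\nu^{\mathcal O(1)}$ fixed objects below: primes, a primitive root, Chinese remainder coefficients, masks, matrices and programs. Each has $\nu^{\mathcal O(1)}$ bits and can be computed in $\nu^{\mathcal O(1)}$ time by elementary methods. They are computed once.

### A.1 Arithmetic Tools

**Lemma A.1.** *There is an integer $h=\nu^{\mathcal O(1)}$ with the following property. Let $\Pi>1$ be an integer whose prime factors all exceed $\nu$. In time polynomial in $\nu$ and $\log\Pi$, one can construct a straight-line program with $mg$ inputs and outputs, constants in $[\Pi]$, and at most $h$ additions and multiplications, such that:*

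1. *If, modulo a prime $p\mid\Pi$, the inputs are the digits of a block $x$, then modulo $p$ the outputs are the digits of $F(x)$.*
2. *On integer inputs in $[0,\Pi^2]$, all computed values lie in $[0,\Pi^h]$.*

*Proof.* Differences of distinct elements of $[\nu]$ are invertible modulo $\Pi$. By Lagrange interpolation, each bit of a digit, and the complement of that bit, is given modulo $\Pi$ by a polynomial of degree less than $\nu$ in the digit. Take its coefficients in $[\Pi]$ and evaluate it by Horner's rule. Call the results *literals*. On inputs in $[0,\Pi^2]$, each is at most $\nu\Pi\cdot\Pi^{2(\nu-1)}\le\Pi^{2\nu}$.

Each output bit of $F$ has a layered branching program of length $T=\nu^{\mathcal O(1)}$ and width $\nu^{\mathcal O(1)}$, whose nodes are the configurations of the Turing machine. A node outside the last layer reads one input bit and has two edges to the next layer. Label them by the two literals of that bit.

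Give the start node value $1$. Give each later node the sum, over its incoming edges, of the value of the tail times the label. Modulo $p$, the nodes on the computation path have value $1$ and all others have value $0$. So the sum over the accepting nodes of the last layer is the output bit. Combine the output bits into digits with coefficients $1,2,\dots,\nu/2$. This proves (1) with $\nu^{\mathcal O(1)}$ operations.

The sum of the values in a layer grows by a factor of at most $2\Pi^{2\nu}\le\Pi^{2\nu+1}$ per layer. Thus every value is at most $\Pi^{(2\nu+1)T+1}$, which gives (2) for a large enough $h$. □

**Lemma A.2.** *Let $A$ be a fixed $M\times M'$ matrix of nonnegative short integers, with $M,M'\le\nu^{\mathcal O(1)}$. Given a vector $x$ of nonnegative short integers, $Ax$ can be computed in time $\mathcal O(M+M')$.*

*Proof.* For some integer constant $c$, every entry of $Ax$ is below $B=2^{cw}$. Store the fixed numbers $A_j=\sum_iA_{ij}B^i$ in real registers. Then
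$$\sum_jx_jA_j=\sum_i(Ax)_iB^i .$$
The left side takes $\mathcal O(M')$ operations. Fact 2.1 reads it in time $\mathcal O(M)$. □

**Packed Vectors.** The primes of a batch are the $gh^2$ smallest primes above $\nu$. The largest, $p_{\max}$, is $\nu^{\mathcal O(1)}$ by Chebyshev's bounds. Choose an integer constant $\alpha\ge20$ with $\nu^\alpha\ge\nu^3p_{\max}$, and put
$$\kappa=3\alpha,\qquad\beta=\nu^\kappa .$$
We may assume $\kappa\le\nu$. A *packed vector* is an integer $\sum_{b\in[g]}x_b\beta^b$ with *fields* $x_b\in[\beta]$. It has $g\kappa f=\mathcal O(w)$ bits, so it is short. A nonnegative integer combination of packed vectors acts field by field, provided that no resulting field reaches $\beta$.

**Lemma A.3.** *Each of the following takes constant time.*

1. *Rotating the fields of a packed vector, or taking a fixed set of fields from one vector and the remaining fields from another.*
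2. *Writing $Y\in[\beta^g]$ as $\sum_{u\in[\kappa]}\nu^uY_u$, where each $Y_u$ is a packed vector with fields below $\nu$.*
3. *Converting between a word and the packed vector of its $g$ digits, listed in a fixed order.*
4. *Reducing all fields modulo a fixed positive integer $p\le\nu^\alpha$, provided that they are below $\nu^\alpha$.*

*Proof.* Parts (1) and (2) use a constant number of shifts and masks.

For (3), apply (2) to the word. The initial fields of $Y_u$ hold digits $u,u+\kappa,u+2\kappa,\dots$. Concatenate these $\kappa$ lists by shifts. The steps are reversible.

For (4), let $\mu=\lceil\nu^{2\alpha}/p\rceil$. If $0\le x<\nu^\alpha$, then
$$0\le \frac{x\mu}{\nu^{2\alpha}}-\frac xp<\nu^{-\alpha}\le\frac1p ,$$
so $\lfloor x\mu/\nu^{2\alpha}\rfloor=\lfloor x/p\rfloor$. Also $x\mu<\beta$. Multiply the packed vector by $\mu$, clear the low $2\alpha f$ bits of each field, and shift right by $2\alpha f$. This gives the packed quotients. Subtract $p$ times the result from the original vector. □

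From now on, the digits of a word are numbered in the order given by (3).

### A.2 Transposition in Constant Time per Word

Fix a prime $q$ with $\nu^3<q<2\nu^3$ and a generator $\omega$ of $\mathbb F_q^\times$. In this subsection all fields are elements of $\mathbb F_q$.

By Lemma A.3(4), adding packed vectors or multiplying one by a scalar takes constant time. A fixed $M\times M$ matrix over $\mathbb F_q$, with $M\le\nu^{10}$, can be applied to $M$ packed vectors in time $\mathcal O(M)$. To do so, use Lemma A.2 and then reduce the fields, which are below $\nu^{10}q^2\le\nu^\alpha$. These operations treat all field positions alike. Our task is to treat them differently.

A *pattern* is a fixed vector $e\in\mathbb Z^g$. *Scaling by $e$* multiplies field $b$ of a packed vector by $\omega^{e_b}$, for every $b$. A class of patterns is *cheap* if, for each pattern in it, any number $J$ of packed vectors can be scaled in time $\mathcal O(J)+\nu^{\mathcal O(1)}$. This time includes preprocessing, and the constants must be uniform over the class.

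**Lemma A.4.** *Patterns with at most $f$ distinct entries are cheap. So are the patterns $e$ and $-e$ with $e\in[f^5]^g$.*

*Proof.* Write $\omega^{e_b}=\lambda_{\phi(b)}$, where $\phi:[g]\to[f]$ and $\lambda_0,\dots,\lambda_{f-1}$ are nonzero. Process the vectors in sets of $\nu=2^f$, padding the last set. Index a set by $a\in\{0,1\}^f$, and let $x_{a,b}$ be field $b$ of vector $a$.

Let $a^{(i)}$ be $a$ with bit $i$ flipped. Define
$$(Sx)_{a,b}=x_{a^{(\phi(b))},\,b}.$$
For the Walsh–Hadamard matrix $H_{u,a}=(-1)^{\langle u,a\rangle}$, which is invertible over $\mathbb F_q$, we have
$$(HSx)_{u,b}=(-1)^{u_{\phi(b)}}(Hx)_{u,b}.$$
So $S$ is computed by applying $H$, negating a fixed set of fields in each vector, and applying $H^{-1}$. The negation selects fields from a vector and from its negative. Hence $S$ takes time $\mathcal O(\nu)$.

Let $\Lambda$ multiply the whole vector $a$ by the scalar $\prod_i\lambda_i^{a_i}$. Following one field through the four maps gives
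$$(S\Lambda^{-1}S\Lambda x)_{a,b}=
\begin{cases}\lambda_{\phi(b)}\,x_{a,b}&\text{if }a_{\phi(b)}=1,\\[2pt]
\lambda_{\phi(b)}^{-1}\,x_{a,b}&\text{if }a_{\phi(b)}=0.\end{cases}$$
For $S\Lambda S\Lambda^{-1}$ the two cases are exchanged. Compute both results. Take field $(a,b)$ from the first if $a_{\phi(b)}=1$, and from the second otherwise. This scales all $\nu$ vectors in time $\mathcal O(\nu)$.

For the second claim, write the entries of $e$ in base $f$. Then $e$ and $-e$ are each a sum of five patterns with at most $f$ distinct entries. □

The next lemma turns scaling into movement between vectors. Consider an array of packed vectors $x_a$ indexed by $a\in[R]^D$, and fixed offsets $o_b\in\mathbb Z^D$ for $b\in[g]$. Suppose that $x_{a,b}=0$ whenever $a+o_b\notin[R]^D$. *Moving by $o$* produces the array $y$ with $y_{a+o_b,b}=x_{a,b}$ and zeros elsewhere.

**Lemma A.5.** *Let $R<q$ and $R^D\le\nu^{10}$. Suppose that the patterns $(\langle u,o_b\rangle)_{b\in[g]}$, for $u\in[R]^D$, are cheap. Then $J$ arrays can be moved by $o$ in time $\mathcal O(JR^D)+\nu^{\mathcal O(1)}$.*

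*Proof.* The matrix $V_{u,a}=\omega^{\langle u,a\rangle}$ is a tensor power of the Vandermonde matrix on the distinct nodes $1,\omega,\dots,\omega^{R-1}$. It is therefore invertible. Moreover,
$$(Vy)_{u,b}=\sum_a\omega^{\langle u,a+o_b\rangle}x_{a,b}=\omega^{\langle u,o_b\rangle}(Vx)_{u,b}.$$
Apply $V$ to every array. For each $u$, scale the $J$ vectors of index $u$ together. Then apply $V^{-1}$ to every array. The $R^D$ additive terms sum to $\nu^{\mathcal O(1)}$. □

Movement in turn gives scaling with a much larger range of exponents.

**Lemma A.6.** *The class of all patterns is cheap.*

*Proof.* We may assume $0\le e_b<q$. Put
$$D=\lceil\log q/\log f\rceil,\qquad R=2Df .$$
For large $\nu$ we have $D\le f$, $R\le f^3<q$, and $R^D\le(f^D)^3\le(fq)^3\le\nu^{10}$.

Define the linear function $v(a)=\sum_{i\in[D]}a_if^i$ on $\mathbb Z^D$. Let $o_b\in[f]^D$ list the base-$f$ digits of $e_b$, so that $v(o_b)=e_b$. For $u\in[R]^D$ we have $0\le\langle u,o_b\rangle<DRf\le f^5$. By Lemma A.4, Lemma A.5 applies to both $o$ and $-o$.

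Place input vectors at the indices $a\in[R-f]^D$ of an array, and put zeros elsewhere. An array then holds
$$R^D\Big(1-\frac1{2D}\Big)^D\ge \frac{R^D}2$$
inputs. Use as many arrays as needed, padding the last. Perform four steps on all arrays:

1. Multiply the vector at each index $a$ by $\omega^{-v(a)}$.
2. Move by $o$.
3. Multiply the vector at each index $a$ by $\omega^{v(a)}$.
4. Move by $-o$.

No nonzero field leaves the array in either move. Field $b$ of the input at $a$ returns to its place multiplied by $\omega^{v(a+o_b)-v(a)}=\omega^{e_b}$. For $J$ inputs, the time is $\mathcal O(J)+\nu^{\mathcal O(1)}$. □

**Lemma A.7.** *Let $J$ matrices of size $g\times g$, with entries in $[q]$, each be stored as $g$ packed vectors. They can all be transposed in time $\mathcal O(Jg)+\nu^{\mathcal O(1)}$.*

*Proof.* Write a location as (vector, field), with both indices taken modulo $g$. We follow the entry at $(r,c)$.

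First, rotate each vector by its own index. The entry goes to $(r,r+c)$.

Next, move every field $b$ by $-b$ vectors cyclically. To do this, append $g$ zero vectors and apply Lemma A.5 with $D=1$, $R=2g$ and $o_b=(-b)\bmod g$. The required patterns are cheap by Lemma A.6. Then add vector $s+g$ to vector $s$ for each $s\in[g]$. At most one of the two summands in any field is nonzero. The entry is now at $(-c,r+c)$.

Finally, rotate each vector by its own index again, which takes the entry to $(-c,r)$. Renaming vector $s$ as $-s$ puts it at $(c,r)$. □

### A.3 Proof of Theorem 3.2

Pad the input to a whole number of batches, which adds $\nu^{\mathcal O(1)}$ words. Let $C_\gamma$ be the program of Lemma A.1 for $\Pi_\gamma$, and run Algorithm 1 on every batch.

**Correctness.** After ②, the numbers $X[\gamma,i]$ are congruent modulo $p_{\gamma,t,j}$ to the digits of block $(\gamma,t,j)$. By Lemma A.1(1), the numbers $Y[\gamma,i]$ are congruent modulo this prime to the digits of its image under $F$. Step ④ preserves these residues, since $Z[i]\equiv Y[\gamma,i]\pmod{\Pi_\gamma}$. Every digit is smaller than every prime, so ⑤ recovers the digits exactly.

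**Running Time.** A batch has $mgh^2$ words. We show that each step takes time $\mathcal O(mgh^2)$ per batch. Within a step, the transpositions of all batches are performed together, so the additive term of Lemma A.7 is paid only a constant number of times.

*Step ①.* Fix a row, with primes $p_j$ and product $P$, and one of the $m$ word positions. Convert that word of block $j$ into a packed vector $x_j$ with digits $x_{j,b}$.

Let $c_j\in[P]$ be $1$ modulo $p_j$ and $0$ modulo the other primes of the row. Since $P<\beta^g$, we can write
$$c_j=\sum_{u\in[\kappa]}\sum_{s\in[g]}c_{j,u,s}\,\nu^u\beta^s,\qquad c_{j,u,s}\in[\nu].$$
For each $u$, Lemma A.2 computes the $g$ packed vectors $\sum_jc_{j,u,s}x_j$, for $s\in[g]$, in time $\mathcal O(g)$. Their fields are below $g\nu^2<q$. Transposing them gives the integers
$$W_{u,b}=\sum_s\beta^s\sum_jc_{j,u,s}\,x_{j,b},\qquad b\in[g].$$
Hence $\sum_u\nu^uW_{u,b}=\sum_jc_jx_{j,b}$. This is a short integer, and its remainder modulo $P$ is the value required for digit $b$. The cost is $\mathcal O(g)$ for each of the $mh^2$ pairs of a row and a word position.

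*Step ②.* There are $mgh$ sums of $h$ terms, computed in real registers. Each sum is at most $\Pi_\gamma\sum_tP_{\gamma,t}\le\Pi_\gamma^2$.

*Step ③.* There are $h$ programs of at most $h$ operations. By Lemma A.1(2), each output is nonnegative and at most $\Pi_\gamma^h\le\beta^{gh^2}$.

*Step ④.* Fix one of the $mg$ digit positions $i$. Forming $Z[i]$ takes $\mathcal O(h)$ operations. Since $G_\gamma<\beta^{gh^2}$, we have
$$Z[i]\le h\beta^{2gh^2}=2^{\mathcal O(h^2w)} .$$
Fact 2.1 therefore gives its base-$2^w$ digits $z_s$ in time $\mathcal O(h^2)$. For every row,
$$Z[i]\equiv\sum_s\big(2^{ws}\bmod P_{\gamma,t}\big)\,z_s\pmod{P_{\gamma,t}} .$$
The right sides form the product of a fixed $h^2\times\mathcal O(h^2)$ matrix of short integers with $(z_s)$. Lemma A.2 computes all of them in time $\mathcal O(h^2)$. Each is short, so its remainder takes constant time.

*Step ⑤.* Fix a row and a word position again. Let $Y_b\in[P]$, for $b\in[g]$, be the corresponding results of ④. Write
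$$Y_b=\sum_{u\in[\kappa]}\sum_{s\in[g]}y_{b,u,s}\,\nu^u\beta^s,\qquad y_{b,u,s}\in[\nu].$$
Lemma A.3(2), followed by one transposition for each $u$, gives packed vectors $y'_{u,s}$ whose field $b$ is $y_{b,u,s}$. Lemma A.2 then computes, in time $\mathcal O(g)$, all the vectors
$$U_j=\sum_{u,s}\big(\nu^u\beta^s\bmod p_j\big)\,y'_{u,s},\qquad j\in[g].$$
Field $b$ of $U_j$ is congruent to $Y_b$ modulo $p_j$, and it is below $\kappa g\nu p_j\le\nu^\alpha$. Reduce the fields of $U_j$ modulo $p_j$ and convert the result to a word, by Lemma A.3(4) and (3). This is the output word of block $j$. The cost is again $\mathcal O(g)$ for each of $mh^2$ pairs.

Adding the padding and the preprocessing, the total time is $\mathcal O(Km)+\nu^{\mathcal O(1)}$. Every number used is a rational with $\nu^{\mathcal O(1)}$ bits. □

### A.4 Proof of Theorem 3.1 and Corollary 3.5

We use two published results.

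- **Columnsort** (Leighton, 1985). Let $r$ be even, let $s$ divide $r$, and let $r\ge2(s-1)^2$. An $r\times s$ array is sorted by four rounds of sorting its columns, interleaved with explicit fixed permutations computable in time $\mathcal O(rs)$. In the last round the array is shifted by half a column and padded with smallest and largest keys, so it has $s+1$ columns.
- **Dynamic fusion trees** (Pătraşcu & Thorup, 2014). On the word RAM, a set of at most $n$ words supports insertion, membership, rank and select deterministically in time $\mathcal O(1+\log n/\log w)$ per operation, in linear space.

*Proof of Theorem 3.1.* Apply Theorem 3.2 to the map that sorts a block. This gives an absolute constant $C\ge1$ such that $K$ blocks of $m$ words are sorted in time $\mathcal O(Km+(mw)^C)$.

Fix an integer $k$ with $(3/4)^k\le1/(2C)$. We may assume that $n$ exceeds a suitable constant. Pad the input with largest keys to the least length of the form $n'=2^{4^kj}$, with $j$ an integer. Then $n'\le2^{4^k}n=\mathcal O(n)$. Put
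$$m=2^{3^kj}=(n')^{(3/4)^k},$$
so that $m\le\sqrt{n'}\le n\le2^w$.

If $w>m$, then $\log n/\log w=\mathcal O(1)$. Insert the distinct keys into a fusion tree, compute the rank of every key, and finish with counting sort. This takes time $\mathcal O(n)$.

Now suppose $w\le m$. For even $s$, Columnsort with $r=s^3$ sorts any collection of arrays of length $s^4$. It makes four calls, each sorting a collection of arrays of length $s^3$ with at most twice the total size, and it does linear additional work.

Apply this reduction $k$ times, starting from one array of length $n'$. After $i$ applications the array length is $2^{3^i4^{k-i}j}$, which is the fourth power of an even number for $i<k$. We are left with $4^k$ calls, each on blocks of length $m$ and total size at most $2^kn'$. Each call takes time
$$\mathcal O\big(n'+(mw)^C\big)=\mathcal O\big(n'+m^{2C}\big)=\mathcal O(n).$$
Since $k$ is an absolute constant, the total time is $\mathcal O(n)$. All arrays and tables together occupy $\mathcal O(n)$ registers. □

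The long numbers in this proof have $m^{\mathcal O(1)}$ bits. Increasing $k$ makes this $\mathcal O(n^\varepsilon)$ for any fixed $\varepsilon>0$.

*Proof of Corollary 3.5.* Sorting all the packed keys of a block is a logspace block map. First apply it with $m=1$, to sort within each word.

A sorting network remains correct when every wire carries a sorted list of the same length, and every comparator merges its two lists and splits the result in half (Baudet & Stevenson, 1978). Implement each column sort of Columnsort by a sorting network, so that Columnsort is itself a sorting network. Apply this principle both to the columns and to the whole network. It follows that Columnsort on words sorts all the keys, provided that sorting a column means sorting all the keys packed in it.

The recursion above therefore applies to the $N$ words, and we now use it for every $w$. Each of its constantly many calls takes time
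$$\mathcal O\big(N+(mw)^C\big)=\mathcal O\big(N+m^{2C}+w^{2C}\big)=\mathcal O(N)+w^{\mathcal O(1)} . \qquad □$$
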